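# On the polynomial complexity of a quasi-Newton method for self-concordant monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A least-change secant method for solvable monotone complementarity problems in $\mathbb R^n$ is analyzed. It uses only values of the mapping, solves no linear systems, and never resets its matrix. The mapping is assumed to satisfy a self-concordance condition in the Frobenius norm with a known constant $\kappa$, which is zero for affine mappings. If a bound on the norm of a solution is known, a residual of size $\varepsilon$ is reached in $O((1+\kappa)(nL+\sqrt n\,L^2))$ iterations, where $L$ is logarithmic in $1/\varepsilon$ and in the size of the data. An iteration costs at most two evaluations and $O(n^2)$ operations of real arithmetic. Uniqueness, nondegeneracy and strict feasibility are not required. For bounded $\kappa$, no deterministic method has an evaluation count with a better dependence on $n$, apart from logarithmic factors. A hybrid version keeps the bound and converges $q$-superlinearly under the usual nonsingularity assumption for the Min function.

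*Keywords:* Nonlinear complementarity problems; Quasi-Newton methods; Polynomial complexity; Path-following methods

## 1. Introduction

Given $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. Its solutions are the zeros of the Min function

$$G(x)=\min\{x,F(x)\}.$$

Quasi-Newton methods are intended for problems in which $F$ can be evaluated but its Jacobian is unavailable or expensive. Sun and Han [20] and Lopes, Martínez and Pérez [13] proved local superlinear convergence of such methods. The theory in [13] covers the Least-Change Secant-Update family, applied to the Min function or to the Fischer function. It requires a good initial point, a good initial matrix and nonsingular generalized Jacobians. Far from a solution, the hybrid algorithm of [13] falls back on a method that uses derivatives, and that paper ends by calling for more work on the link between local and global methods.

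We ask whether secant information alone can do the global work, with the polynomial efficiency that Newton's method has in interior-point theory.

Several results come close to this question. Li and Fukushima [12] proved global convergence of Broyden-like methods for the NCP under regularity assumptions, without complexity bounds. For monotone equations, Jiang and Mokhtari [7] obtained the rate $O(\min\{k^{-1},\sqrt n\,k^{-5/4}\})$ for a gap function. Their bounds in the strongly monotone case are polynomial in the condition number. Logarithmic dependence on conditioning is known locally for BFGS [18], and global bounds for BFGS under self-concordance are given in [8]; these results concern unconstrained minimization. For linear programming, Gondzio and Sobral [5] proved polynomial complexity of a method in which Broyden steps alternate with exact Newton steps.

We answer the question affirmatively for solvable monotone problems that satisfy the self-concordance condition (A2) of Section 3. If its constant $\kappa$ and a bound on the norm of a solution are known, a pure secant method reaches $\|G(x)\|\le\varepsilon$ in

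$$O\big((1+\kappa)(nL+\sqrt n\,L^2)\big) \tag{1}$$

iterations, with $L$ logarithmic in $1/\varepsilon$ and the data. The condition covers all monotone linear complementarity problems, and hence linear and convex quadratic programming, as well as the nonlinear classes of Section 5. We know of no published polynomial bound for a method that solves these problems by secant updates alone.

For bounded $\kappa$ and $L\le\sqrt n$, the total cost is $O(nL)$ evaluations and $O(n^3L)$ operations. This is smaller by a factor $\sqrt n$ than the cost of short-step Newton path-following [16] with finite differences and Gaussian elimination. In the affine case it equals the operation count of [10], where the matrix is given explicitly. Cutting-plane methods need no smoothness, but the ellipsoid method [14] takes $O(n^2L)$ evaluations and $O(n^4L)$ operations. The fastest cutting-plane methods [6] have the same orders as ours and rely on fast matrix multiplication. Our method needs only matrix-vector products and rank-one corrections.

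The proof measures the error of the secant matrix by a logarithmic divergence, in the tradition of [2,4,18]. As in Karmarkar's partial updating [9], the work is charged to the total change of the Jacobian along a path. The main difficulty is that the secant matrix may be very inaccurate, and its directions need not decrease the residual. We use a corrector that returns to its starting point whenever a step is too long, but keeps the updated matrix. Every such failure lowers the divergence by an amount proportional to the work lost.

Section 2 treats the update. Section 3 states the assumptions and the method, and Section 4 proves (1) and a lower bound. Section 5 verifies (A2) for three classes of problems. Section 6 joins the method to the local iteration of [13], and Section 7 discusses limitations.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the sum of the singular values. We write $\widehat A=(A+A^T)/2$, $X=\operatorname{diag}(x)$ and $\mathbf 1=(1,\dots,1)^T$. For symmetric positive definite $S$, we put $\|v\|_S=(v^TSv)^{1/2}$. Constants in the complexity bounds are absolute.

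**Definition 1.1.** $F$ is *monotone* on $\mathbb R^n_+$ if $(x-z)^T(F(x)-F(z))\ge0$ for all $x,z\ge0$.

**Definition 1.2.** $\mathcal P$ is the set of real $n\times n$ matrices $A$ for which $\widehat A$ is positive definite.

## 2. A least-change update on $\mathcal P$

### 2.1. The divergence

For $A,B\in\mathcal P$, let

$$\Psi(A,B)=\log\det\frac{A+B^T}{2}-\frac12\log\det\widehat A-\frac12\log\det\widehat B.$$

On symmetric matrices this is the S-divergence of [19]. It is unchanged when $A,B$ are replaced by $T^TAT,\ T^TBT$ with $T$ nonsingular.

**Lemma 2.1.** *Let $A,B\in\mathcal P$.*

(a) *$\Psi(A,B)\ge0$, with equality exactly when $A=B$. Moreover, $\widehat A\preceq4e^{2\Psi(A,B)}\widehat B$.*

(b) *Along any $C^1$ curve $B(\tau)$ in $\mathcal P$,*

$$\Big|\frac{d}{d\tau}\Psi(A,B(\tau))\Big|\le\frac12\big\|\widehat B^{-1/2}B'\widehat B^{-1/2}\big\|_* .$$

**Proof.** Adding a nonzero skew-symmetric matrix to a symmetric positive definite matrix increases the determinant. Hence, if $\lambda_i$ are the eigenvalues of $\widehat B^{-1}\widehat A$,

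$$\Psi(A,B)\ge\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}},$$

with equality exactly when $A$ and $B$ have the same skew part. Each term is nonnegative, vanishes only for $\lambda_i=1$, and exceeds $\log(\sqrt{\lambda_i}/2)$. This proves (a).

For (b), we may assume that $\widehat B=I$ at the point considered. Then $A^T+B=I+C$ with $C\in\mathcal P$, and the derivative equals

$$\operatorname{tr}\big[((I+C)^{-1}-\tfrac12I)B'\big]=\tfrac12\operatorname{tr}\big[(I-C)(I+C)^{-1}B'\big].$$

Since $\|(I-C)v\|\le\|(I+C)v\|$ for all $v$, we have $\|(I-C)(I+C)^{-1}\|\le1$, and (b) follows. □

The bound in (b) is independent of $A$. A change in the Jacobian therefore has a bounded cost, however poor the current approximation is.

### 2.2. The update

For $A\in\mathcal P$ and $s^Ty>0$, define

$$A_+=A+\frac{(y-As)(y+A^Ts)^T}{s^TAs+s^Ty}. \tag{2}$$

The vectors $y$ and $A^Ts$ are those of the classical rank-one updates of Pearson and McCormick (see [17]), and (2) uses their sum. We claim no novelty for the formula itself, and we prove the properties that are needed. Put

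$$t=\frac{\|y-As\|_{\widehat A^{-1}}}{2\sqrt{s^Ty}},\qquad u=\frac12\log(1+t^2).$$

We call $u$ the *gain* of the update.

**Lemma 2.2.** *We have $A_+\in\mathcal P$ and $A_+s=y$. For every $B\in\mathcal P$ with $Bs=y$,*

$$\Psi(A,B)=\Psi(A_+,B)+u. \tag{3}$$

*Furthermore,*

$$s^Ty\le4e^{2u}s^TAs,\qquad \|y-As\|_{\widehat A_+^{-1}}^2\le4t^2s^TAs. \tag{4}$$

**Proof.** The secant equation is immediate. All statements are invariant under the change $(A,B,s,y)\mapsto(T^TAT,T^TBT,T^{-1}s,T^Ty)$, so assume $\widehat A=I$. Set

$$a=\|s\|^2,\quad b=s^Ty,\quad \sigma=a+b,\quad \rho=y-As,\quad v=y+A^Ts=\rho+2s,$$

and let $p=\|\rho\|^2$, $q=\|v\|^2$. Since $s^T\rho=b-a$,

$$p=4bt^2,\qquad q=p+4b=4be^{2u},\qquad \rho^Tv=q-2\sigma .$$

Now

$$\widehat A_+=I+\frac{\rho v^T+v\rho^T}{2\sigma}=I+\frac{(\rho+s)(\rho+s)^T-ss^T}{\sigma}.$$

This matrix is positive definite because $a<\sigma$. Its determinant is

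$$\Big(1+\frac{\rho^Tv}{2\sigma}\Big)^2-\frac{pq}{4\sigma^2}=\frac{qb}{\sigma^2}.$$

If $Bs=y$, then $v^T=s^T(A+B^T)$, so

$$A_++B^T=(I+\rho s^T/\sigma)(A+B^T).$$

The first factor has determinant $2b/\sigma$. Thus $\Psi(A_+,B)-\Psi(A,B)=\frac12\log(4b/q)=-u$.

The Cauchy–Schwarz inequality gives $b^2\le\sigma^2=(s^Tv)^2\le aq$, which implies the first part of (4). Direct multiplication gives $\widehat A_+(q\rho-pv)=(2bq/\sigma)\rho$. Therefore

$$\rho^T\widehat A_+^{-1}\rho=\frac{p\sigma^2}{bq}\le\frac{pa}{b}=4t^2a. \qquad □$$

By (3), $A_+$ is the unique minimizer of $\Psi(A,\cdot)$ subject to the secant equation. The Sherman–Morrison formula shows that $W=A^{-1}$ is updated by

$$W_+=W+\frac{(s-Wy)(s+W^Ty)^T}{y^TWy+s^Ty}. \tag{5}$$

The next lemma is a bounded deterioration principle whose error term depends on neither $A$ nor $n$.

**Lemma 2.3.** *Let $A,J\in\mathcal P$, $s\ne0$ and $\|y-Js\|_{\widehat J^{-1}}\le\zeta\|s\|_{\widehat J}$ with $\zeta<1$. Then $s^Ty>0$ and*

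$$\Psi(A_+,J)\le\Psi(A,J)-u+\frac{\zeta}{1-\zeta}.$$

**Proof.** Assume $\widehat J=I$ and put $B(\tau)=J+\tau(y-Js)s^T/\|s\|^2$ for $0\le\tau\le1$. Then $\widehat B(\tau)\succeq(1-\zeta)I$ and $B(1)s=y$, so $s^Ty>0$. Since $B'$ has rank at most one, $\|B'\|_*\le\zeta$. Lemma 2.1(b) gives

$$|\Psi(C,B(1))-\Psi(C,J)|\le\frac{\zeta}{2(1-\zeta)}\qquad\text{for all }C\in\mathcal P.$$

Apply this with $C=A$ and $C=A_+$, and use (3) with $B=B(1)$. □

## 3. A secant path-following method

### 3.1. Assumptions

(A1) $F$ is twice continuously differentiable and monotone on $\mathbb R^n_+$, and the NCP has a solution $x^*$.

(A2) A number $\kappa\ge0$ is known such that, for all $x>0$, $\mu>0$ and $h\in\mathbb R^n$,

$$\big\|P^{-1/2}F''(x)[h]\,P^{-1/2}\big\|_F\le\kappa\Big(\frac{h^TPh}{\mu}\Big)^{1/2},\qquad P=\widehat{F'(x)}+\mu X^{-2}.$$

Here $F''(x)[h]$ is the derivative of the matrix $F'(x)$ in the direction $h$. Assumption (A2) is a condition of the type introduced for monotone operators by Nesterov and Nemirovskii [16], with the Frobenius norm used as in [11].

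We put $K=\kappa+2$ and $\nu=n+\|x^*\|^2$. Let $\Lambda\ge1$ bound both $\|F(\mathbf 1)\|$ and $\|F'(x)\|$ for $x\ge0$, $\|x\|\le3\sqrt\nu$. The algorithm does not use $\nu$ or $\Lambda$.

### 3.2. The regularized path

For $x>0$ and $\mu>0$, define

$$g(x)=x-X^{-1}\mathbf 1,\qquad D(x)=g'(x)=I+X^{-2},\qquad H_\mu(x)=F(x)+\mu g(x).$$

With $w=F(x)+\mu x$, the equation $H_\mu(x)=0$ is equivalent to the smoothed Fischer system $(x_i^2+w_i^2+2\mu)^{1/2}-x_i-w_i=0$, $i=1,\dots,n$. Let

$$J(x,\mu)=H_\mu'(x),\qquad S(x,\mu)=\widehat{J(x,\mu)}\succeq\mu D(x).$$

We use the local norm and the proximity measure

$$|h|_{x,\mu}=\mu^{-1/2}\|h\|_{S(x,\mu)}\ge\|h\|_{D(x)},\qquad \omega(x,\mu)=\mu^{-1}\|H_\mu(x)\|_{D(x)^{-1}}.$$

The local norm appears only in the analysis. The proximity measure is computable from $F(x)$.

**Lemma 3.1.** *Assume* (A1) *and* (A2). *Let $z>0$, $\mu>0$ and $r=|h|_{z,\mu}\le1/(4K)$. Then $z+h>0$. With $J_\tau=J(z+\tau h,\mu)$ and $S_\tau=\widehat J_\tau$ for $0\le\tau\le1$,*

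$$\big\|S_\tau^{-1/2}J_\tau'S_\tau^{-1/2}\big\|_F\le2Kr,\qquad \big\|S_0^{-1/2}(J_1-J_0)S_0^{-1/2}\big\|\le2Kr.$$

**Proof.** Assume $h\ne0$. Positivity follows from $|h_i|/z_i\le r<1$. Put $x=z+\tau h$ and $r(\tau)=|h|_{x,\mu}$. We have

$$J_\tau'=F''(x)[h]-2\mu X^{-1}\operatorname{diag}(X^{-1}h)X^{-1}.$$

Since $S_\tau\succeq P\succeq\mu X^{-2}$, assumption (A2) gives

$$\big\|S_\tau^{-1/2}J_\tau'S_\tau^{-1/2}\big\|_F\le\kappa r(\tau)+2\|X^{-1}h\|\le Kr(\tau).$$

In particular $r'(\tau)\le Kr(\tau)^2/2$, so $r(\tau)\le r/(1-Kr/2)\le8r/7$. This proves the first bound. It also gives $S_\tau'\preceq\frac27S_\tau$, and hence $S_\tau\preceq e^{2/7}S_0$. Consequently

$$\big\|S_0^{-1/2}J_\tau'S_0^{-1/2}\big\|\le\tfrac87e^{2/7}Kr\le2Kr,$$

and integration proves the second bound. □

**Lemma 3.2.** *Assume* (A1), *and let $x>0$ satisfy $\omega(x,\mu)\le1/4$. Then $\|x\|\le2\sqrt\nu$. If also $0<\varepsilon\le1$ and $\mu\le\mu_\varepsilon:=\varepsilon^2/(3\nu)$, then $\|G(x)\|\le\varepsilon$.*

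**Proof.** Write $F(x)=\mu(p-x)$. The hypothesis gives $|p_i-1/x_i|\le(1+1/x_i)/4$, so

$$p_i\ge-\tfrac14,\qquad x_ip_i\le\tfrac54+\tfrac14x_i.$$

By monotonicity, $(x-x^*)^TF(x)\ge(x-x^*)^TF(x^*)\ge0$. Therefore

$$\|x\|^2\le x^Tx^*+x^Tp-p^Tx^*\le\tfrac54\sqrt\nu\,\|x\|+\tfrac32\nu,$$

which implies $\|x\|\le2\sqrt\nu$. The bounds on $p$ now give $x_if_i(x)\le2\mu$ and $f_i(x)\ge-3\mu\sqrt\nu$. Hence $\|G(x)\|\le\sqrt n\max\{\sqrt{2\mu},3\mu\sqrt\nu\}$, which is at most $\varepsilon$ when $\mu\le\mu_\varepsilon$. □

### 3.3. The algorithms

Fix

$$\delta=\frac1{2000K},\qquad \eta=\frac{\delta}{100},\qquad \delta_j=2^{-j}\delta.$$

**Algorithm 3.1 (corrector).** The input is $z>0$, $\mu>0$ and $A\in\mathcal P$, with $\omega(z,\mu)\le2\eta$. Write $H=H_\mu$ and $D=D(z)$.

*Step 0.* Set $x\leftarrow z$ and $j\leftarrow0$.

*Step 1.* If $\|H(x)\|_{D^{-1}}\le2^{-j-1}\mu\eta$, return $x$ and $A$.

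*Step 2.* Compute

$$d=-A^{-1}H(x),\qquad s=\min\{1,\delta_j/\|d\|_D\}\,d,\qquad y=H(x+s)-H(x).$$

If $s^Ty>\mu\delta^2$, multiply $s$ by $\mu\delta^2/s^Ty$ and recompute $y$.

*Step 3.* Replace $A$ by the matrix $A_+$ of (2).

*Step 4.* If $s=d$ and $s^Ty\le\mu\delta_j^2$, *accept*: set $x\leftarrow x+s$, $j\leftarrow j+1$ and go to Step 1. Otherwise *reject*: go to Step 0, keeping the updated matrix.

An *iteration* is one execution of Steps 2–4. If $A^{-1}$ is stored and updated by (5), it costs at most two evaluations of $F$ and $O(n^2)$ operations. Every trial point satisfies

$$\|x+s-z\|_D\le\delta_0+\dots+\delta_j\le2\delta \tag{6}$$

and is therefore positive. Moreover $s\neq0$ and $H$ is strictly monotone, so $s^Ty>0$. Thus all steps are well defined.

**Algorithm 3.2.** Set $z^0=\mathbf 1$, $\mu_0=\max\{1,\|F(\mathbf 1)\|\}/\eta$ and $A_0=2\mu_0I$. For $k=0,1,\dots$, let

$$\gamma_k=\frac{\eta}{2\sqrt{n+\|z^k\|^2}},\qquad \mu_{k+1}=\frac{\mu_k}{1+\gamma_k},$$

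and obtain $(z^{k+1},A_{k+1})$ by applying Algorithm 3.1 to $(z^k,\mu_{k+1},A_k)$.

## 4. Complexity results

### 4.1. The cost of one correction

In this subsection we assume (A1) and (A2) and fix one call of Algorithm 3.1. We write $J=J(z,\mu)$, $S=\widehat J$ and $|\cdot|=|\cdot|_{z,\mu}$.

**Lemma 4.1.** *The current point always satisfies $|x-z|\le4\delta$. Every pair $(s,y)$ used in Step 3 satisfies*

$$\tfrac12\mu|s|^2\le s^Ty,\qquad \Psi(A_+,J)\le\Psi(A,J)-u+\tfrac1{100}. \tag{7}$$

*If an iteration with counter $j$ is rejected, then $|d|\ge\delta_j/2$.*

**Proof.** Let $\zeta=12K\delta=0.006$. If $x$ and $x+s$ lie within local distance $6\delta$ of $z$, Lemma 3.1 and integration along the segment give

$$\|y-Js\|_{S^{-1}}\le\zeta\|s\|_S,\qquad (1-\zeta)\mu|s|^2\le s^Ty\le(1+\zeta)\mu|s|^2. \tag{8}$$

Suppose inductively that $|x-z|\le4\delta$. If the first trial step has $|s|>2\delta$, put $\tau=2\delta/|s|$. Monotonicity and (8) imply

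$$s^Ty\ge s^T\big(H(x+\tau s)-H(x)\big)\ge(1-\zeta)\mu\tau|s|^2\ge\mu\delta|s|>\mu\delta^2.$$

The step is then shortened, and its new local length is at most $\delta$. So the step used in Step 3 always has $|s|\le2\delta$, and (8) applies to it. Together with Lemma 2.3, this proves (7).

An accepted step has $s^Ty\le\mu\delta_j^2$, so $|s|\le2\delta_j$. Summing over $j$ completes the induction.

Consider a rejected iteration. If $\|d\|_D>\delta_j$, then $|d|>\delta_j$. Otherwise the first trial step was $d$, and it satisfied $d^T(H(x+d)-H(x))>\mu\delta_j^2$. Then either $|d|>2\delta$, or (8) gives $(1+\zeta)|d|^2>\delta_j^2$. In all cases $|d|\ge\delta_j/2$. □

A *run* is the sequence of iterations that follows a visit to Step 0, up to a rejection or a return. Within a run we index quantities by the counter $j$, write $A^{(j)}$ for the matrix at the start of iteration $j$, and put $U_j=u_0+\dots+u_j$. The next lemma says that the steps shrink geometrically unless the gains are large. It needs no bound on the error of $A^{(0)}$.

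**Lemma 4.2.** *Every iteration $j$ of a run satisfies*

$$|d_j|\le18\eta\,4^{-j}e^{33U_j}. \tag{9}$$

*If it is accepted, then, with $A_+=A^{(j+1)}$,*

$$\|H(x_{j+1})\|_{\widehat A_+^{-1}}\le6\eta\sqrt\mu\;4^{-j-1}e^{33U_j}. \tag{10}$$

**Proof.** Let $\alpha_j=(d_j^TA^{(j)}d_j/\mu)^{1/2}$. Since $s_j$ is a positive multiple of $d_j$, (7) and (4) give

$$|d_j|\le3e^{u_j}\alpha_j. \tag{11}$$

At the start of the run, $\mu\alpha_0^2=-d_0^TH(z)\le2\mu\eta|d_0|$. Hence $\alpha_0\le6\eta e^{u_0}$.

If iteration $j$ is accepted, then $H(x_{j+1})=y_j-A^{(j)}s_j$. Use (4) and the inequality

$$8t\le1+16t^2\le(1+t^2)^{16}=e^{32u}$$

to obtain

$$\|H(x_{j+1})\|_{\widehat A_+^{-1}}\le2t_j\sqrt\mu\,\alpha_j\le\tfrac14e^{32u_j}\sqrt\mu\,\alpha_j. \tag{12}$$

If there is a next iteration, the Cauchy–Schwarz inequality gives

$$\mu\alpha_{j+1}^2=-d_{j+1}^TH(x_{j+1})\le\sqrt\mu\,\alpha_{j+1}\|H(x_{j+1})\|_{\widehat A_+^{-1}},$$

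so $\alpha_{j+1}\le\frac14e^{32u_j}\alpha_j$. By induction, $\alpha_j\le6\eta4^{-j}e^{u_0+32U_{j-1}}$, where $U_{-1}=0$. Substitution in (11) and (12) proves (9) and (10). □

**Theorem 4.1.** *Under* (A1) *and* (A2), *Algorithm 3.1 terminates. Its output $(z_+,A_{\rm out})$ satisfies $|z_+-z|\le4\delta$ and $\omega(z_+,\mu)\le\eta$. If $A_{\rm in}$ is the input matrix, the number $m$ of iterations satisfies*

$$m\le100\big[\Psi(A_{\rm in},J)-\Psi(A_{\rm out},J)\big]+2\log_2(144\chi),\qquad \chi=2+\Lambda/\mu. \tag{13}$$

**Proof.** *No run is infinite.* In an infinite run, (7) would give

$$\Psi(A^{(j+1)},J)+U_j\le\Psi(A^{(0)},J)+\frac{j+1}{100}.$$

Both terms on the left are nonnegative. Lemma 2.1(a) and (10) would then imply

$$\|H(x_{j+1})\|_{S^{-1}}\le C\,4^{-j}e^{0.33j}$$

with $C$ independent of $j$. Since $e^{0.33}<2$, the right side is $o(2^{-j})$. The test in Step 1 would eventually be passed, a contradiction.

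*Runs that end in rejection.* Suppose iteration $j$ is rejected. Lemma 4.1 and (9) give

$$2^{j+1}\le72(\eta/\delta)e^{33U_j}\le e^{33U_j}.$$

Since $33/\log2<50$, the length of the run satisfies

$$j+1\le50U_j. \tag{14}$$

If the first several runs end in rejection and have total length $m'$, then (7) and (14) give $m'\le50(\Psi(A_{\rm in},J)+m'/100)$. Thus $m'$ is bounded, and the algorithm terminates.

*The last run.* Suppose it contains $j+1\ge1$ iterations. The test in Step 1 failed at $x_j$ and succeeded at $x_{j+1}$, with half the tolerance. Therefore

$$\|y_j\|_{D^{-1}}\ge2^{-j-2}\mu\eta.$$

By Lemma 3.2 and (6), the points $x$ between $x_j$ and $x_{j+1}$ satisfy $\|x\|\le3\sqrt\nu$ and $D(x)\preceq2D$. Since $D\succeq I$,

$$\|y_j\|_{D^{-1}}\le(\Lambda+2\mu)\|d_j\|_D\le\mu\chi|d_j|.$$

Combining these inequalities with (9) gives $2^{j+1}\le144\chi e^{33U_j}$, so

$$j+1\le50U_j+\log_2(144\chi). \tag{15}$$

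*Summation.* Let $U$ be the sum of all gains in the call. By (14) and (15), $m\le50U+\log_2(144\chi)$. By (7),

$$U\le\Psi(A_{\rm in},J)-\Psi(A_{\rm out},J)+m/100.$$

These two inequalities give (13). The distance bound is part of Lemma 4.1. Finally, (6) implies $D(z_+)\succeq D/4$, so the test in Step 1 gives $\omega(z_+,\mu)\le\eta$. □

### 4.2. The total cost

**Theorem 4.2.** *Assume* (A1) *and* (A2). *Let $0<\varepsilon\le1$ and $L=\log(2K\Lambda\nu/\varepsilon)$. Algorithm 3.2 is well defined, its points satisfy $\|z^k\|\le2\sqrt\nu$, and $G(z^k)\to0$. It produces a point with $\|G(z^k)\|\le\varepsilon$ within*

$$N_\varepsilon=O\big((1+\kappa)\sqrt\nu\,L\,(\sqrt n+L)\big)$$

*iterations, using $O(N_\varepsilon)$ evaluations of $F$ and $O(n^2N_\varepsilon)$ further operations.*

**Proof.** Since $g(\mathbf 1)=0$, we have $\omega(z^0,\mu_0)\le\eta$. Suppose $\omega(z^k,\mu_k)\le\eta$. For every $x>0$,

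$$\|g(x)\|_{D(x)^{-1}}^2=\sum_i\frac{(x_i^2-1)^2}{x_i^2+1}\le n+\|x\|^2.$$

The identity $H_{\mu_{k+1}}/\mu_{k+1}=(1+\gamma_k)H_{\mu_k}/\mu_k-\gamma_kg$ therefore gives

$$\omega(z^k,\mu_{k+1})\le(1+\gamma_k)\eta+\eta/2\le2\eta.$$

Theorem 4.1 applies and yields $\omega(z^{k+1},\mu_{k+1})\le\eta$. So the algorithm is well defined.

By Lemma 3.2, $\|z^k\|\le2\sqrt\nu$, and hence $\gamma_k\ge\eta/(2\sqrt{5\nu})$. It follows that $\mu_k\to0$ and $G(z^k)\to0$. Let $T$ be the first index with $\mu_T\le\mu_\varepsilon$. Then

$$\|G(z^T)\|\le\varepsilon,\qquad \mu_T\ge\mu_\varepsilon/2,\qquad T=O(K\sqrt\nu\,L). \tag{16}$$

Call $k$ of the corrector is analyzed with the matrix $J_k=J(z^k,\mu_{k+1})$. We claim that

$$\Psi(A,J_{k+1})\le\Psi(A,J_k)+\frac{\sqrt n}{400}\qquad\text{for all }A\in\mathcal P. \tag{17}$$

First move $x$ from $z^k$ to $z^{k+1}$, keeping $\mu=\mu_{k+1}$. By Lemmas 2.1(b) and 3.1 and the inequality $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, the divergence changes by at most

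$$\tfrac12\sqrt n\cdot2K\cdot4\delta=\sqrt n/500.$$

Next decrease $\mu$ to $\mu_{k+2}$, keeping $x=z^{k+1}$. The derivative of $J$ with respect to $\log\mu$ is $\mu D(x)$, and $0\preceq\mu D(x)\preceq S(x,\mu)$. By Lemma 2.1(b), the divergence changes by at most

$$\tfrac n2\log(1+\gamma_{k+1})\le\eta\sqrt n/4.$$

Adding the two contributions proves (17).

Both $\widehat A_0$ and $\widehat J_0$ dominate $\mu_0I$, while $\|(A_0+J_0^T)/2\|\le2\mu_0+\Lambda$ and $\mu_0\ge1$. Hence $\Psi(A_0,J_0)\le n\log(2+\Lambda)$. Now sum (13) over $k=0,\dots,T-1$, using (17) and $\Psi\ge0$. The total number of iterations is at most

$$100\,n\log(2+\Lambda)+T\Big[\frac{\sqrt n}{4}+2\log_2\big(144(2+\Lambda/\mu_T)\big)\Big].$$

By (16) and $\nu\ge n$, this has the stated order. The work outside the iterations is $O(n^2+nT)$. □

A scaling makes the dependence on $\|x^*\|$ logarithmic and gives (1).

**Corollary 4.1.** *Assume* (A1) *and* (A2), *and suppose a number $R\ge1$ with $\|x^*\|\le R\sqrt n$ is known. Let $\Lambda_R\ge1$ bound $\|F(R\mathbf 1)\|$ and $\|F'(x)\|$ for $x\ge0$, $\|x\|\le5R\sqrt n$. For $0<\varepsilon\le1$, Algorithm 3.2 applied to $x\mapsto F(Rx)$ finds $z$ with $\|G(Rz)\|\le\varepsilon$ in*

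$$O\big((1+\kappa)(nL+\sqrt n\,L^2)\big)$$

*iterations, where now $L=\log(2K\Lambda_RnR/\varepsilon)$.*

**Proof.** The scaled problem has the solution $x^*/R$, so its value of $\nu$ is at most $2n$, and $R\Lambda_R$ serves as its $\Lambda$. Its inequality (A2) at $(x,\mu,h)$ is the original one at $(Rx,R\mu,Rh)$, so $\kappa$ is unchanged. Finally, $\|G(Rz)\|\le R\|\min\{z,F(Rz)\}\|$ for $z>0$. Apply Theorem 4.2 with accuracy $\varepsilon/R$. □

The next result adapts the resisting-oracle argument of Nemirovsky [15]. On its problems, Theorem 4.2 gives $O(n\log n)$ evaluations.

**Proposition 4.1.** *Let $n\ge3$ and $\varepsilon=(n+1)^{-4}/3$. Every deterministic method that accesses $F$ only through its values needs more than $(n-3)/2$ evaluations to reach $\|G(x)\|\le\varepsilon$ on some monotone affine problem with $\nu\le4n$ and $\Lambda\le4$.*

**Proof.** Let $M=\operatorname{tridiag}(-1,2,-1)$, whose eigenvalues lie in $[4(n+1)^{-2},4]$. For an orthogonal matrix $V$ with columns $v_i$, put

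$$F(x)=VMV^T(x-\mathbf 1)-\frac{v_1}{2\sqrt n}.$$

Its zero $x^*$ is given by $v_i^T(x^*-\mathbf 1)=(1-i/(n+1))/(2\sqrt n)$. Thus $\|x^*-\mathbf 1\|\le1/2$, so $x^*$ solves the NCP and $\nu\le4n$.

Fix $v_1$. At query $k$, choose $v_{2k}$ so that the query point minus $\mathbf 1$ lies in $\operatorname{span}(v_1,\dots,v_{2k})$, and then choose any orthonormal continuation $v_{2k+1}$. Since $M$ is tridiagonal, the answer depends only on the columns already chosen. Treat the output $x$ as one more query. If there were at most $(n-3)/2$ evaluations, then $v_n^T(x-\mathbf 1)=0$, so

$$\|x-x^*\|\ge\frac1{2\sqrt n\,(n+1)}.$$

The vectors $x-G(x)$ and $F(x)-G(x)$ are nonnegative and orthogonal. Hence $(x-G(x)-x^*)^T(F(x)-G(x))\le0$, which implies $4(n+1)^{-2}\|x-x^*\|\le5\|G(x)\|$. Therefore $\|G(x)\|>\varepsilon$. □

## 5. The self-concordance assumption

**Proposition 5.1.** *The following mappings are monotone on $\mathbb R^n_+$ and satisfy* (A2).

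(a) *$F(x)=Qx+q$ with $\widehat Q\succeq0$. Here $\kappa=0$.*

(b) *$F(x)=Qx+q+\sum_jc_j(a_j^Tx)a_j$, where $\widehat Q\succeq0$, the vectors $a_j\ge0$ are nonzero, and the $C^2$ functions $c_j$ satisfy $|\tau c_j''(\tau)|\le\beta c_j'(\tau)$ for $\tau>0$, with $\beta>0$. If each index belongs to the supports of at most $k$ vectors $a_j$, then $\kappa=\beta\sqrt k$.*

(c) *The Karush–Kuhn–Tucker mapping*

$$F(w,\lambda)=\Big(\nabla q_0(w)+\sum_j\lambda_j\nabla q_j(w),\,-q_1(w),\dots,-q_m(w)\Big)$$

*of $\min\{q_0(w):q_j(w)\le0,\ w\ge0\}$, where all $q_j$ are convex quadratics. If the constraint Hessians have rank at most $k$, then $\kappa=\sqrt{k+2}$.*

**Proof.** In each case $\widehat{F'}\succeq0$ on the orthant, and (a) is immediate. For symmetric $E_j\succeq0$ with $\sum_jE_j\preceq I$, the numbers $\operatorname{tr}(E_iE_j)$ are nonnegative, so

$$\Big\|\sum_j\rho_jE_j\Big\|_F^2\le\sum_{i,j}\frac{\rho_i^2+\rho_j^2}{2}\operatorname{tr}(E_iE_j)\le\sum_j\rho_j^2\operatorname{rank}E_j. \tag{18}$$

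For (b), take $E_j=c_j'(a_j^Tx)P^{-1/2}a_ja_j^TP^{-1/2}$. The matrix in (A2) is $\sum_j\rho_jE_j$ with $|\rho_j|\le\beta|a_j^Th|/a_j^Tx$. The quotient $a_j^Th/a_j^Tx$ is a convex combination of the numbers $h_i/x_i$ over the support of $a_j$. Thus

$$\sum_j\rho_j^2\le\beta^2k\|X^{-1}h\|^2\le\beta^2k\,h^TPh/\mu,$$

and (18) applies.

For (c), let $Q_j=\nabla^2q_j$ and $h=(p,\ell)$. The matrix $P$ is block diagonal, with blocks $P_w\succeq\sum_j\lambda_jQ_j$ and $\mu\operatorname{diag}(\lambda)^{-2}$. Put

$$E_j=\lambda_jP_w^{-1/2}Q_jP_w^{-1/2},\qquad \tilde p=\mu^{-1/2}P_w^{1/2}p.$$

The matrix in (A2) has diagonal blocks $\sum_j(\ell_j/\lambda_j)E_j$ and $0$. Its upper right block has columns $E_j\tilde p$, and its lower left block is the negative transpose of that block. By (18) and $\sum_jE_j^2\preceq I$, its squared Frobenius norm is at most

$$k\sum_j(\ell_j/\lambda_j)^2+2\|\tilde p\|^2\le(k+2)\,h^TPh/\mu. \qquad □$$

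Class (b) includes network route costs built from polynomial link costs with nonnegative coefficients. There $k$ is the largest number of links in a route.

The proof of the complexity bound uses (A2) only for $\|x\|\le3\sqrt\nu$ and $\mu\ge\mu_\varepsilon/2$. In this region $F''$ is bounded and $P\succeq\mu I/(9\nu)$. Hence every problem satisfying (A1) is solved to accuracy $\varepsilon$ if the parameter $\kappa$ is taken large enough. The required $\kappa$ may then depend on $\varepsilon$, and no bound polynomial in $\log(1/\varepsilon)$ is claimed.

## 6. A hybrid strategy

As in [13], we combine ordinary iterations on the Min function with a global method. Algorithm 3.2 takes the global role, so no derivatives are needed in either part. For the local rate we use the nonsingularity assumption of [13].

(A3) Every matrix is nonsingular whose $i$th row is $\boldsymbol e_i^T$ if $x_i^*<f_i(x^*)$, is $f_i'(x^*)$ if $x_i^*>f_i(x^*)$, and is either of these if $x_i^*=f_i(x^*)$.

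Here $\boldsymbol e_i$ is the $i$th coordinate vector. Degenerate solutions are allowed.

**Algorithm 6.1.** Let $x^0=\mathbf 1$ and let $C_0$ be any $n\times n$ matrix. For $k=0,1,\dots$, while $r_k=\|G(x^k)\|>0$:

*Step 1.* Form $B_k$, with row $i$ equal to $\boldsymbol e_i^T$ if $x_i^k\le f_i(x^k)$ and to row $i$ of $C_k$ otherwise.

*Step 2.* If $B_k$ is nonsingular, let $s^k=-\tau_kB_k^{-1}G(x^k)$, with the largest $\tau_k\le1$ such that $\|s^k\|\le\sqrt{r_k}$. Otherwise set $\tau_k=0$ and take $s^k\in\ker B_k$ with $\|s^k\|=\sqrt{r_k}$.

*Step 3.* Apply Broyden's update:

$$C_{k+1}=C_k+\frac{\big(F(x^k+s^k)-F(x^k)-C_ks^k\big)(s^k)^T}{\|s^k\|^2}.$$

*Step 4.* If $\|G(x^k+s^k)\|\le r_k/2$, set $x^{k+1}=x^k+s^k$. Otherwise continue Algorithm 3.2 from its saved state until its current outer iterate $z$ satisfies $\|G(z)\|\le r_k/2$, and set $x^{k+1}=z$.

**Theorem 6.1.** *Under* (A1) *and* (A2), *Algorithm 6.1 reaches $r_k\le\varepsilon$ within the evaluation and operation bounds of Theorem 4.2. If* (A3) *also holds, it either stops at $x^*$ or converges $q$-superlinearly to $x^*$, and it calls Algorithm 3.2 only finitely often.*

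**Proof.** Step 4 terminates by Theorem 4.2, and $r_k\le2^{-k}r_0$. Thus $O(L)$ passes suffice. Apart from Algorithm 3.2, each pass costs one evaluation and $O(n^3)$ operations. While $r_k>\varepsilon$, Algorithm 3.2 is never run beyond its first iterate of accuracy $\varepsilon/2$. This proves the first assertion.

Assume (A3), and let $\theta$ bound the norms of the inverses of the matrices in that assumption. For $x$ near $x^*$, let $B_*(x)$ be formed by the rule of Step 1 at $x$, with $F'(x^*)$ in place of $C_k$. It is one of the matrices in (A3), and

$$G(x)=B_*(x)(x-x^*)+O(\|x-x^*\|^2). \tag{19}$$

Hence $\|x-x^*\|\le2\theta\|G(x)\|$ near $x^*$, and $x^*$ is isolated. The solution set of a continuous monotone NCP is convex [3], so $x^*$ is the only solution.

Suppose the sequence is infinite. It is bounded, because the points $z^k$ are bounded and $\sum_k\sqrt{r_k}<\infty$. Since $r_k\to0$, it converges to $x^*$. The numbers $\sigma_k=\|x^k-x^*\|+\|s^k\|$ are therefore $O(2^{-k/2})$.

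We now use the argument of Broyden, Dennis and Moré [1]. Put $E_k=C_k-F'(x^*)$ and $\beta_k=\|E_ks^k\|/\|s^k\|$. Step 3 gives

$$\|E_{k+1}\|_F\le\big(\|E_k\|_F^2-\beta_k^2\big)^{1/2}+O(\sigma_k).$$

Thus $E_k$ is bounded. Squaring and summing shows that $\sum_k\beta_k^2<\infty$. By Step 2,

$$\|B_*(x^k)s^k+\tau_kG(x^k)\|\le\beta_k\|s^k\|. \tag{20}$$

For large $k$, it follows that $\|s^k\|\le2\theta r_k<\sqrt{r_k}$, which forces $\tau_k=1$. Then (19) and (20) give

$$\|x^k+s^k-x^*\|=o(\|x^k-x^*\|).$$

Consequently $\|G(x^k+s^k)\|=o(r_k)$, and Step 4 eventually accepts every ordinary step. □

## 7. Final remarks

For the monotone problems considered here, secant information suffices for polynomial global complexity. The secant matrix is never required to be close to the Jacobian. The analysis uses only that the divergence between them grows by $O(\sqrt n)$ per reduction of $\mu$, and that slow progress of the corrector forces it to decrease.

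The results are stated in exact real arithmetic, and no numerical experiments are reported. The constants were chosen to make the proof easy to check, and they give very short steps. A practical implementation would have to adjust $\delta$ and $\gamma_k$ adaptively. The update (2) is also dense, unlike the Schubert update tested in [13].

The term $\sqrt n\,L^2$ arises because the corrector tests the residual in a computable diagonal norm instead of the unknown local norm. We do not know whether it can be removed without resetting the matrix. We also do not know whether (1) holds when the Frobenius norm in (A2) is replaced by the spectral norm, or for nonmonotone classes such as $P_*$-mappings.

## References

[1] C.G. Broyden, J.E. Dennis Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973) 223–245.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

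[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[4] R. Fletcher, A new variational result for quasi-Newton formulae, *SIAM J. Optim.* 1 (1991) 18–21.

[5] J. Gondzio and F.N.C. Sobral, Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming, arXiv:2208.08771 (2022).

[6] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, in: *Proc. 52nd ACM Symposium on Theory of Computing* (2020).

[7] R. Jiang and A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626 (2024).

[8] Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, Preprint (2025).

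[9] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373–395.

[10] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming* 44 (1989) 1–26.

[11] A. Laddha, Y.T. Lee and S. Vempala, Strong self-concordance and sampling, in: *Proc. 52nd ACM Symposium on Theory of Computing* (2020).

[12] D.-H. Li and M. Fukushima, Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP, *Ann. Oper. Res.* 103 (2001) 71–97.

[13] V.L.R. Lopes, J.M. Martínez and R. Pérez, On the local convergence of quasi-Newton methods for nonlinear complementarity problems, *Appl. Numer. Math.* 30 (1999) 3–22.

[14] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.* 10 (1985) 515–522.

[15] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

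[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[17] J.D. Pearson, Variable metric methods of minimisation, *Comput. J.* 12 (1969) 171–178.

[18] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* 188 (2021) 744–769.

[19] S. Sra, Positive definite matrices and the S-divergence, *Proc. Amer. Math. Soc.* 144 (2016) 2787–2797.

[20] D. Sun and J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM J. Optim.* 7 (1997) 463–480.
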